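# BEYOND RESOLVENTS: PROVING THE FLOW MATCHING ENDPOINT CLT THROUGH TEST FIELDS AND A TRIAL PATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow matching posterior estimation (FMPE) generates a posterior sample as the endpoint of a learned ordinary differential equation. A recent central limit theorem shows that, when the velocity field is fitted by ridge regression with the SiLU tangent kernel, this endpoint has Gaussian fluctuations of order $N^{-1/2}$. Its proof passes through random Hilbert–Schmidt operators, a Banach-space law of large numbers, a resolvent expansion and a localization of the fitted trajectory. We give a short proof that uses none of these. The normal equation is tested against two fields, and the differential equation is tested against one explicit path. The assumptions and the limit covariance are unchanged, and the remainder of the linear expansion improves from $o_p(N^{-1/2})$ to $O_p(N^{-1})$.

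## 1 INTRODUCTION

Flow matching posterior estimation (Dax et al., 2023) fits a velocity field to simulated parameter–observation pairs and produces a sample by integrating that field from a noise draw. With the noise and the observation held fixed, the sample still varies with the training set. Anonymous (2027) proves a central limit theorem (CLT) for this variation and uses its $N^{-1/2}$ rate to diagnose poorly configured pipelines. This endpoint CLT, stated there as Theorem 2 and again as Theorem D.1, is the main result of that paper.

The original proof controls whole objects. It proves convergence of the empirical covariance operator, expands its regularized inverse, linearizes the entire fitted field, and follows the fitted trajectory through a compact tube. Yet the theorem concerns only the $d$ coordinates of one point. *How much of this control is needed?*

We remove most of it through three changes. First, we represent each coordinate of the linearized endpoint by one deterministic field and insert that field into the normal equation. A single variance computation then controls both the field error and the statistical remainder, and no operator has to converge. Second, we write down the path that the fitted flow should follow and check that it solves the fitted equation up to a quadratic defect. Third, we obtain all the regularity we need from the first two derivatives of the activation.

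The proof invokes no result of Anonymous (2027). That paper also shows, separately, that a wide trained network converges to the ridge estimator. The CLT does not depend on this fact, but we include it in Appendix C so that the passage from training to the Gaussian limit is complete.

## 2 PRELIMINARIES

We first define the training data, the kernel and the estimator, following the setting of Anonymous (2027). We then describe the limit covariance and discuss earlier work. Throughout, $|\cdot|$ denotes the Euclidean norm and the operator norms it induces.

### 2.1 Flow matching posterior estimation

A training triple $W=(Z,\Theta,X)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^m$ consists of base noise, a parameter and an observation. For $s\in[0,1]$ put

$$\Delta=\Theta-Z,\qquad U(s)=\big(s,(1-s)Z+s\Theta,X\big),\qquad S=1+|Z|^2+|\Theta|^2+|X|^2 .$$

Let $P$ be the law of $W$ and $P_N$ the empirical law of the training set $W_1,\dots,W_N$. We write $\nu F$ for $\int F(W)\,\nu(dW)$, with any field appearing in $F$ held fixed.

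Fix an initial state $z$ and an observation $x$. A velocity field $f$ takes inputs $u=(t,\vartheta,x')\in[0,1]\times\mathbb R^d\times\mathbb R^m$. Its trajectory and endpoint are defined by

$$\dot\phi^f_t=f(t,\phi^f_t,x),\qquad \phi^f_0=z,\qquad R(f)=\phi^f_1 . \tag{1}$$

### 2.2 Neural tangent kernel

Let $\sigma(\alpha)=\alpha/(1+e^{-\alpha})$ be the SiLU activation, let $a(u)=(u,1)$, and let $\gamma$ be the standard Gaussian law on $\mathbb R^{d+m+2}$. The limiting tangent kernel is $k(u,u')I_d$, where

$$k(u,u')=\int\sigma(w^\top a(u))\,\sigma(w^\top a(u'))\,\gamma(dw).$$

Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ consists of the fields

$$f(u)=\int c(w)\,\sigma(w^\top a(u))\,\gamma(dw),\qquad c\in L^2(\gamma;\mathbb R^d), \tag{2}$$

and the norm $\|f\|$ is the minimum of $\|c\|_{L^2(\gamma)}$ over such representations (Steinwart & Christmann, 2008, Theorem 4.21). We always take the minimizing $c$.

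### 2.3 Ridge regression on RKHS

For a function $r(s,W)\in\mathbb R^d$ and a field $f$, define

$$\langle r,f\rangle_W=\int_0^1 r(s,W)^\top f(U(s))\,ds .$$

A field $g$ in the first slot stands for $g(U(s))$. For $\lambda>0$, and for $\nu$ equal to $P$ or to an empirical law, the ridge objective and its quadratic part are

$$J_\nu(f)=\nu\!\int_0^1|\Delta-f(U(s))|^2ds+\lambda\|f\|^2,\qquad [g,f]_\nu=\nu\langle g,f\rangle_W+\lambda\langle g,f\rangle_{\mathcal H}.$$

Let $v_\nu$ minimize $J_\nu$ over $\mathcal H$. We write

$$v=v_P,\qquad \hat v=v_{P_N},\qquad h_N=\hat v-v,\qquad R_\lambda=R(v),\qquad \hat R_{N,\lambda}=R(\hat v).$$

Along the population trajectory $\phi=\phi^v$, let $B(t)=D_\vartheta v(t,\phi_t,x)$, and let $\Gamma$ solve $\partial_t\Gamma(t,s)=B(t)\Gamma(t,s)$ with $\Gamma(s,s)=I_d$. Set

$$Lh=\int_0^1\Gamma(1,s)\,h(s,\phi_s,x)\,ds .$$

The influence function and limit covariance of Anonymous (2027) are

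$$\xi_\lambda(W)=LA_\lambda\eta_\lambda(W),\qquad V_\lambda(z;x)=\mathbb E\big[\xi_\lambda\xi_\lambda^\top\big].$$

Here the score $\eta_\lambda(W)\in\mathcal H$ and the regularized inverse covariance $A_\lambda$ are characterized by

$$\langle\eta_\lambda(W),f\rangle_{\mathcal H}=\langle\Delta-v,f\rangle_W-\lambda\langle v,f\rangle_{\mathcal H},\qquad [A_\lambda g,f]_P=\langle g,f\rangle_{\mathcal H} \tag{3}$$

for all $f,g\in\mathcal H$. We use (3) only once, to check that our covariance is the same as theirs.

### 2.4 Related work

**Endpoint and kernel limit theorems.** The only proof of the endpoint CLT in this setting that we know is that of Anonymous (2027). Mena et al. (2025) prove CLTs for other rectified-flow estimators, using an Alekseev–Gröbner formula in the case of unbounded support. For fixed regularization, Hable (2012a,b) proves asymptotic normality of kernel estimators and their differentiable functionals through Donsker classes and the functional delta method. Singh & Vijaykumar (2023) give Gaussian approximations with vanishing regularization. These kernel results assume a bounded input domain or a bounded kernel, so they do not apply here as stated. They would also leave the differentiability of $R$ to be proved.

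**Representers and defects.** Our tools are classical, and the contribution is their use to shorten this proof. The Riesz representer of a functional is central to Shen (1997) and to duality-based error estimation (Becker & Rannacher, 2001). Shang & Cheng (2013) build the penalty into the inner product, as we do. Bounding the ridge error by the fluctuation of the population residual is standard (Smale & Zhou, 2007) and is also done by Anonymous (2027); our identity (8) is the weak form of their equation (40). The defect inequality (6) is a form of the "fundamental lemma" of Hairer et al. (1993, Section I.10). Anonymous (2027) uses a version of it for continuity of endpoints, but not for their linearization.

## 3 THEORY

This section states the results and explains the role of each. Assumption A.1, which requires i.i.d. data with finite fourth moments and fixed $\lambda,z,x$, is in force throughout. Complete proofs are in Appendix B.

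### 3.1 Regularity and sampling error

The first two lemmas follow from the Cauchy–Schwarz inequality in the representation (2).

**Lemma 1 (Regularity).** *Every $f\in\mathcal H$ is twice continuously differentiable, and for all $u$,*

$$|f(u)|\le\|f\|\,|a(u)|,\qquad |Df(u)|\le2\|f\|,\qquad |D^2f(u)|\le2\|f\| .$$

**Lemma 2 (Sampling error).** *Let $r=q$ or $r=\Delta-q$, where $q\in\mathcal H$ is deterministic. There are random variables $\varepsilon_N(r)=O_p(N^{-1/2})$ such that*

$$\big|(P_N-P)\langle r,f\rangle_W\big|\le\varepsilon_N(r)\,\|f\|\qquad\text{simultaneously for all }f\in\mathcal H .$$

In particular, $f$ may depend on the training set.

### 3.2 Ridge regression to endpoint CLT

Testing the normal equation against $h_N$ gives the size of the field error. Testing it against a fixed field $q$ gives the component of that error along $q$.

**Lemma 3 (Two test fields).** *Each $J_\nu$ has a unique minimizer, and $\hat v$ depends continuously on the training set. Moreover $\|h_N\|=O_p(N^{-1/2})$, and for each deterministic $q\in\mathcal H$,*

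$$[h_N,q]_P=(P_N-P)\langle\Delta-v,q\rangle_W+O_p(N^{-1}).$$

For the endpoint, we insert the population trajectory plus its linear correction into the perturbed equation.

**Lemma 4 (One trial path).** *The map $R:\mathcal H\to\mathbb R^d$ is well defined and continuous, and $L$ is bounded. There is a deterministic $C<\infty$ such that for every $h\in\mathcal H$,*

$$|R(v+h)-R(v)-Lh|\le C\,e^{2\|h\|}\,\|h\|^2 .$$

The two lemmas fit together when $q$ is chosen to represent a coordinate of $L$. Let $q_1,\dots,q_d\in\mathcal H$ be the Riesz representers defined by

$$[f,q_j]_P=(Lf)_j\qquad\text{for all }f\in\mathcal H . \tag{4}$$

**Theorem 1 (Endpoint CLT).** *Let Assumption A.1 hold. For each fixed $(z,x)$,*

$$\sqrt N\,\big(\hat R_{N,\lambda}-R_\lambda\big)\Rightarrow\mathcal N\big(0,V_\lambda(z;x)\big),$$

*where $V_\lambda(z;x)$ is finite and possibly singular. More precisely, $\xi_\lambda(W)$ is centered and square-integrable, and*

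$$\hat R_{N,\lambda}-R_\lambda=\frac1N\sum_{i=1}^N\xi_\lambda(W_i)+O_p(N^{-1}). \tag{5}$$

### 3.3 Comparison of the proof paths

Table 1 lists what replaces each part of the original argument.

| Task | Anonymous (2027) | This paper |
|---|---|---|
| Describe the training set | Bochner integrals of Hilbert–Schmidt operators, with their continuity and moments (Lemma D.1) | The real numbers $\langle r,f\rangle_W$ |
| Differentiate the field | A kernel integral equation for the minimizer and a residual estimate (Lemma D.2) | Differentiation of (2) |
| Bound the field error | Variance of the mean score (Lemmas D.4, D.5) | The same computation, as Lemma 2 |
| Bound the ridge remainder | Strong law in Hilbert–Schmidt space and a resolvent identity (Lemma D.5) | Lemma 2 again |
| Linearize the endpoint | A priori trajectory bound, compact tube, modulus of continuity and discrepancy equation (Lemma D.6) | The defect of one explicit path |
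| Combine the steps | Restriction to the event $\lVert h_N\rVert\le1$ (Proposition D.1) | Direct substitution |

*Table 1: The two proofs. Lemma numbers in the middle column refer to Anonymous (2027).*

One could also abbreviate the original argument by quoting a Hilbert-space CLT, the functional delta method, and differentiability of ODE solutions in an infinite-dimensional parameter. That would move the work into the quoted theorems. Appendix B uses none of them, and its only limit theorems are the CLT in $\mathbb R^d$ and Slutsky's lemma.

## 4 CONCLUSION

The endpoint CLT follows from one variance computation used twice, one Taylor expansion and one Gronwall estimate. The argument also makes the influence function concrete: by (9) below, the influence of a simulation on the $j$th coordinate is its centered residual integrated against the fixed field $q_j$.

The scope is that of the original theorem. The penalty is fixed, the flow is solved exactly, and the limit is centered at the regularized population endpoint. Vanishing regularization and networks of fixed width are not covered.

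## AI DISCLOSURE

The text and proofs of this paper were produced by an AI system.

## REFERENCES

Anonymous. Beyond accuracy: Diagnosing flow matching posterior estimation through endpoint variability. Under review at ICLR, 2027.

Roland Becker and Rolf Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica*, 10:1–102, 2001.

Lénaïc Chizat, Edouard Oyallon, and Francis Bach. On lazy training in differentiable programming, 2019. arXiv:1812.07956.

Maximilian Dax, Jonas Wildberger, Simon Buchholz, Stephen R. Green, Jakob H. Macke, and Bernhard Schölkopf. Flow matching for scalable simulation-based inference, 2023. arXiv:2305.17161.

Robert Hable. Asymptotic normality of support vector machine variants and other regularized kernel methods. *Journal of Multivariate Analysis*, 106:92–117, 2012a. arXiv:1010.0535.

Robert Hable. Asymptotic confidence sets for general nonparametric regression and classification by regularized kernel methods, 2012b. arXiv:1203.4354.

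Ernst Hairer, Syvert P. Nørsett, and Gerhard Wanner. *Solving Ordinary Differential Equations I: Nonstiff Problems*. Springer, second edition, 1993.

Arthur Jacot, Franck Gabriel, and Clément Hongler. Neural tangent kernel: Convergence and generalization in neural networks, 2018. arXiv:1806.07572.

Gonzalo Mena, Arun Kumar Kuchibhotla, and Larry Wasserman. Statistical properties of rectified flow, 2025. arXiv:2511.03193.

Zuofeng Shang and Guang Cheng. Local and global asymptotic inference in smoothing spline models. *Annals of Statistics*, 41(5):2608–2638, 2013.

Xiaotong Shen. On methods of sieves and penalization. *Annals of Statistics*, 25(6):2555–2591, 1997.

Rahul Singh and Suhas Vijaykumar. Kernel ridge regression inference, 2023. arXiv:2302.06578.

Steve Smale and Ding-Xuan Zhou. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 26:153–172, 2007.

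Ingo Steinwart and Andreas Christmann. *Support Vector Machines*. Springer, 2008.

## A ASSUMPTIONS

**Assumption A.1.** The dimensions $d,m$, the penalty $\lambda>0$, the pair $(z,x)$ and the law $P$ do not depend on $N$. The triples $W_1,\dots,W_N$ are i.i.d. with law $P$, and $\mathbb ES^2<\infty$.

Together with the definitions of Section 2, this is what Assumptions B.1 and B.3 of Anonymous (2027) impose on the ridge estimator. They also take $Z$ independent of $(\Theta,X)$, which the proof does not need.

## B PROOFS

### B.1 A defect inequality

Let $f$ be a continuous field that is $\ell$-Lipschitz in $\vartheta$. By the Picard–Lindelöf theorem, (1) has a unique solution on $[0,1]$. For any $C^1$ path $\psi$ with $\psi_0=z$,

$$|R(f)-\psi_1|\le e^{\ell}\int_0^1\big|f(t,\psi_t,x)-\dot\psi_t\big|\,dt . \tag{6}$$

Indeed, if $\delta$ denotes the integral, then $|\phi^f_t-\psi_t|\le\delta+\ell\int_0^t|\phi^f_s-\psi_s|\,ds$. Gronwall's inequality bounds the left side by $\delta e^{\ell t}$.

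### B.2 Proof of Lemma 1

Write $\sigma(\alpha)=\alpha\varsigma(\alpha)$, where the logistic function $\varsigma$ satisfies $0<\varsigma<1$ and $|\varsigma''|\le\varsigma'\le\min\{1/4,e^{-|\alpha|}\}$. Then

$$|\sigma(\alpha)|\le|\alpha|,\qquad |\sigma'|\le1+e^{-1}<2,\qquad |\sigma''|\le\tfrac12+e^{-1}<1 .$$

The first two $u$-derivatives of the integrand in (2) are continuous and dominated by the integrable function $2|c(w)|(1+|w|^2)$. Hence $f$ is $C^2$ and can be differentiated under the integral. For unit vectors $e,e'$,

$$\|w^\top e\|_{L^2(\gamma)}=1,\qquad \|(w^\top e)(w^\top e')\|_{L^2(\gamma)}\le\sqrt3 .$$

Cauchy–Schwarz now gives the three bounds. □

Since $|a(U(s))|^2\le2S$ and $|\Delta|^2\le2S$, we obtain in particular

$$|f(U(s))|\le\|f\|\sqrt{2S},\qquad |\Delta-f(U(s))|\le(1+\|f\|)\sqrt{2S}. \tag{7}$$

### B.3 Proof of Lemma 2

By (7), $|r|^2\le KS$ for a constant $K$. Define

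$$G_w(W)=\int_0^1\sigma\big(w^\top a(U(s))\big)\,r(s,W)\,ds\in\mathbb R^d,\qquad \varepsilon_N(r)^2=\int\big|(P_N-P)G_w\big|^2\,\gamma(dw).$$

The integrand of $G_w$ has norm at most $\sqrt{2K}\,|w|\,S$. We may therefore substitute (2) and apply Fubini's theorem and Cauchy–Schwarz:

$$\big|(P_N-P)\langle r,f\rangle_W\big|=\Big|\int c(w)^\top(P_N-P)G_w\,\gamma(dw)\Big|\le\|f\|\,\varepsilon_N(r).$$

For each $w$, the vector $(P_N-P)G_w$ is a centered mean of $N$ i.i.d. terms. Thus

$$\mathbb E\,\varepsilon_N(r)^2\le\frac1N\int P|G_w|^2\,\gamma(dw)\le\frac{2K(d+m+2)\,\mathbb ES^2}{N},$$

and Markov's inequality gives the rate. □

### B.4 Proof of Lemma 3

By (7), $[\cdot,\cdot]_\nu$ is an inner product with $\lambda\|f\|^2\le[f,f]_\nu\le(\lambda+2\nu S)\|f\|^2$, and $f\mapsto\nu\langle\Delta,f\rangle_W$ is a bounded functional. The Riesz theorem gives a unique $v_\nu\in\mathcal H$ satisfying the normal equation

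$$[v_\nu,f]_\nu=\nu\langle\Delta,f\rangle_W\qquad\text{for all }f\in\mathcal H .$$

It is the unique minimizer, because $J_\nu(f)-J_\nu(v_\nu)=[f-v_\nu,f-v_\nu]_\nu$. Subtracting the normal equations of two laws $\nu,\nu'$ gives

$$[v_{\nu'}-v_\nu,f]_{\nu'}=(\nu'-\nu)\langle\Delta-v_\nu,f\rangle_W . \tag{8}$$

*First test field.* Take $\nu=P$, $\nu'=P_N$ and $f=h_N$. By Lemma 2,

$$\lambda\|h_N\|^2\le[h_N,h_N]_{P_N}\le\varepsilon_N(\Delta-v)\,\|h_N\|,$$

so $\|h_N\|=O_p(N^{-1/2})$.

*Second test field.* Take $f=q$ instead. Since $[h_N,q]_{P_N}=[h_N,q]_P+(P_N-P)\langle q,h_N\rangle_W$, identity (8) becomes

$$[h_N,q]_P=(P_N-P)\langle\Delta-v,q\rangle_W-(P_N-P)\langle q,h_N\rangle_W .$$

By Lemma 2, the last term has absolute value at most $\varepsilon_N(q)\|h_N\|=O_p(N^{-1})$.

*Continuity.* Let $\nu,\nu'$ be the empirical laws of two training sets of size $N$. Taking $f=v_{\nu'}-v_\nu$ in (8) gives

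$$\lambda\|v_{\nu'}-v_\nu\|\le\sup_{\|f\|\le1}\big|(\nu'-\nu)\langle\Delta-v_\nu,f\rangle_W\big| .$$

By Lemma 1, the functions $W\mapsto\langle\Delta-v_\nu,f\rangle_W$ with $\|f\|\le1$ share a Lipschitz constant on each bounded set. The supremum therefore tends to zero as the second training set tends to the first. □

### B.5 Proof of Lemma 4

We suppress the argument $x$. By Lemma 1, each $f\in\mathcal H$ is $2\|f\|$-Lipschitz, so $R(f)$ exists. Taking $\psi=\phi^g$ in (6) gives

$$|R(f)-R(g)|\le e^{2\|f\|}\,\|f-g\|\,\max_t|a(t,\phi^g_t)|,$$

so $R$ is continuous at each $g\in\mathcal H$.

The matrix $B(t)$ is continuous, so $\Gamma$ exists and is continuous. Set

$$y_t=\int_0^t\Gamma(t,s)\,h(s,\phi_s)\,ds,\qquad b=\max_{0\le s\le t\le1}|\Gamma(t,s)|\,|a(s,\phi_s)| .$$

Then $y_0=0$, $y_1=Lh$ and $|y_t|\le b\|h\|$. In particular $L$ is bounded. Since $\dot y_t=B(t)y_t+h(t,\phi_t)$, the trial path $\psi=\phi+y$ has defect

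$$(v+h)(t,\psi_t)-\dot\psi_t=\big\{v(t,\phi_t+y_t)-v(t,\phi_t)-B(t)y_t\big\}+\big\{h(t,\phi_t+y_t)-h(t,\phi_t)\big\}.$$

By Taylor's theorem and Lemma 1, the two braces have norms at most $\|v\|\,|y_t|^2$ and $2\|h\|\,|y_t|$. As $\psi_1=R(v)+Lh$, inequality (6) yields

$$|R(v+h)-R(v)-Lh|\le e^{2\|v\|+2\|h\|}\,\big(b^2\|v\|+2b\big)\,\|h\|^2 .\qquad\square$$

### B.6 Proof of Theorem 1

The endpoint $\hat R_{N,\lambda}$ is a continuous function of the training set by Lemmas 3 and 4, so it is measurable. The fields $q_j$ in (4) exist by the Riesz theorem, because $L$ is bounded. Applying Lemma 4 with $h=h_N$, and then (4) and Lemma 3,

$$\big(\hat R_{N,\lambda}-R_\lambda\big)_j=[h_N,q_j]_P+O_p(N^{-1})=(P_N-P)\langle\Delta-v,q_j\rangle_W+O_p(N^{-1}).$$

The population normal equation gives $\lambda\langle v,q_j\rangle_{\mathcal H}=P\langle\Delta-v,q_j\rangle_W$. Hence, by (4) and (3),

$$\xi_\lambda(W)_j=[A_\lambda\eta_\lambda(W),q_j]_P=\langle\eta_\lambda(W),q_j\rangle_{\mathcal H}=\langle\Delta-v,q_j\rangle_W-P\langle\Delta-v,q_j\rangle_W . \tag{9}$$

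This proves (5) and shows that $\xi_\lambda$ is centered. By (7), $|\langle\Delta-v,q_j\rangle_W|\le2(1+\|v\|)\|q_j\|\,S$, so $\xi_\lambda$ is square-integrable. The CLT for i.i.d. vectors in $\mathbb R^d$ and Slutsky's lemma complete the proof. □

## C NETWORK TRAINING AND THE RIDGE LIMIT

This appendix is not used in the proof of Theorem 1. It proves Theorem 1 of Anonymous (2027), which identifies $\hat R_{N,\lambda}$ with the limiting endpoint of a trained network. The method is the usual lazy-training argument (Jacot et al., 2018; Chizat et al., 2019) with the energy bounds of Anonymous (2027), and we claim no novelty for it.

Fix the training set and let $\mu=P_N\otimes ds$. Consider the network and loss

$$f_M(u)=\frac1{\sqrt M}\sum_{n=1}^Mc_n\,\sigma(w_n^\top a(u)),\qquad \mathcal F=\int|\Delta-f_M(U)|^2d\mu+\lambda\sum_{n=1}^M|c_n|^2 .$$

Initially $c_n=0$, and $(w_n)_{n\ge1}$ is an i.i.d. sequence with law $\gamma$. The parameters $\omega=(w_n,c_n)_{n\le M}$ follow $\dot\omega=-\nabla\mathcal F$, and $f_{M,\tau}$ denotes the network at training time $\tau$.

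**Proposition C.1.** *Almost surely, $\lim_{\tau\to\infty}\lim_{M\to\infty}R(f_{M,\tau})=\hat R_{N,\lambda}$.*

*Proof. Step 1: energy bounds.* Put $d_N=P_N|\Delta|^2$. The identity $\mathcal F(\omega(\tau))+\int_0^\tau|\dot\omega|^2=d_N$ shows that the flow exists for all time and that

$$\int|\Delta-f_{M,\tau}(U)|^2d\mu\le d_N,\qquad \sum_n|c_n(\tau)|^2\le\frac{d_N}\lambda,\qquad \sum_n|w_n(\tau)-w_n(0)|^2\le\tau d_N .$$

Fix $T<\infty$. By the strong law and the last bound, almost surely there is a $\beta<\infty$ with $M^{-1}\sum_n|w_n(\tau)|^2\le\beta^2$ for all $M$ and all $\tau\le T$. The feature vector $\Psi_\tau(u)=M^{-1/2}\big(\sigma(w_n(\tau)^\top a(u))\big)_{n\le M}$ is then $2\beta$-Lipschitz and has norm at most $\beta|a(u)|$. Consequently $f_{M,\tau}$ is $2\beta\sqrt{d_N/\lambda}$-Lipschitz.

*Step 2: the tangent kernel.* By the strong law, $\Psi_0(u)^\top\Psi_0(u')\to k(u,u')$ almost surely on a countable dense set. By equicontinuity the convergence is locally uniform. Also $|\Psi_\tau(u)-\Psi_0(u)|\le2|a(u)|\sqrt{Td_N/M}$.

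The tangent kernel $K_{M,\tau}(u,u')=\nabla_\omega f_{M,\tau}(u)\nabla_\omega f_{M,\tau}(u')^\top$ equals $\Psi_\tau(u)^\top\Psi_\tau(u')I_d$ plus a hidden-layer term. That term has norm at most $4|a(u)||a(u')|M^{-1}\sum_n|c_n|^2$. Hence $K_{M,\tau}\to kI_d$ locally uniformly in $(u,u')$ and uniformly in $\tau\le T$.

*Step 3: the fields.* Since $f_M$ is linear in the output weights, the chain rule gives

$$\partial_\tau f_{M,\tau}(u)=2\int K_{M,\tau}(u,U)\big(\Delta-f_{M,\tau}(U)\big)\,d\mu-2\lambda f_{M,\tau}(u).$$

Let $g_\tau\in\mathcal H$ solve the affine equation $\dot g=-\nabla J_{P_N}(g)$ with $g_0=0$. By the reproducing property, $g_\tau$ satisfies the displayed equation with $kI_d$ in place of $K_{M,\tau}$. On any compact set $\mathcal B$ containing the training paths, the error $E_M(\tau)=\sup_{\mathcal B}|f_{M,\tau}-g_\tau|$ therefore satisfies

$$E_M(\tau)\le2T\sqrt{d_N}\sup_{\tau'\le T}\,\sup_{\mathcal B\times\mathcal B}|K_{M,\tau'}-kI_d|+2\Big(\lambda+\sup_{\mathcal B\times\mathcal B}|k|\Big)\int_0^\tau E_M(\tau')\,d\tau' .$$

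Step 2 and Gronwall's inequality give $E_M(T)\to0$.

*Step 4: the endpoints.* Apply (6) with $f=f_{M,T}$ and $\psi=\phi^{g_T}$. The Lipschitz constants are bounded by Step 1 and the defect tends to zero by Step 3, so $R(f_{M,T})\to R(g_T)$. The exceptional null set does not depend on $T$. Finally,

$$\frac d{d\tau}\|g_\tau-\hat v\|^2=-4[g_\tau-\hat v,g_\tau-\hat v]_{P_N}\le-4\lambda\|g_\tau-\hat v\|^2 .$$

Thus $g_T\to\hat v$ in $\mathcal H$ as $T\to\infty$, and $R(g_T)\to R(\hat v)$ by Lemma 4. □
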